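# Certifying iLOCO Interactions: Distribution-Free Inference from $K^{9/10}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The iLOCO metric comes with distribution-free confidence intervals, but their target is a property of fitted models. Reading a positive score as an interaction in the population requires an assumption on the features. We ask how many test samples it takes to drop that assumption. For two features with $K$ levels each and a bounded response, the answer is of order exactly $K^{9/10}$. This is fewer than the order $K$ needed to observe any contrast that cancels the main effects. An interaction can therefore be certified while an additive model still fits every test observation exactly. We attain the rate by a finite-sample correction to iLOCO with data splitting, and prove a matching lower bound that holds even when the analyst is told the alternative. We also determine the dependence on the size of the iLOCO score, which has three regimes. For interactions of order $d\ge3$ the polynomial saving disappears, and the answer is $K^{d/2}$ up to a factor $\sqrt{\log K}$.

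## 1 Introduction

Interaction scores are usually computed to learn about a population. An analyst wants to know whether a drug works differently in different cell lines, or whether wages are a sum of worker and firm effects. In such problems the features have many levels, and the combinations that occur are rarely under the analyst's control.

Little, Zheng and Allen [1] introduced the interaction Leave-One-Covariate-Out (iLOCO) metric and proved two kinds of results about it. Their confidence intervals are distribution-free and cover the score of the fitted models. Their interpretation of the score as an interaction in the regression function uses an orthogonal functional ANOVA decomposition, which holds for independent features. This leaves a question. *Suppose that a fitted model has found a real interaction. How many test samples are needed to certify it, with no assumption on the distribution of the features?*

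There is a natural guess. View each observation of two $K$-level features as an edge joining its two levels. An additive model can fit any responses on a forest, so it seems that one must wait for a cycle. That takes order $K$ samples. We show that this guess is wrong and find the correct order.

### 1.1 Related Works

The iLOCO metric extends LOCO [2]. König, Günther and von Luxburg [3] show that a score of this form mixes interaction with dependence, and can be positive for an additive regression function. Tests of additivity in two-way tables go back to Tukey [4]. Recent procedures for sparse tables use cycles of the observation graph [5, 6], which span the contrasts that cancel both sets of main effects [7]. Our procedure has power with polynomially fewer samples than any test that is valid conditionally on the features.

The closest work concerns the limits of distribution-free inference. Barber [8] and Shah and Peters [9] prove impossibility results for continuous features. Lee and Barber [10] show that intervals for a conditional mean can shrink once the sample size exceeds the square root of the effective support size. For a $K\times K$ table this is again $K$. We borrow their device of a preliminary guess that affects power but not validity. Müller, Luo and Barber [11] relate the falsification of a model class to its capacity to interpolate. Requiring validity everywhere and power at well-behaved distributions is also the premise of testable learning and testing [12, 13]. To our knowledge, none of this work determines the sample size for an interaction.

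Two ingredients are known. Our collision statistics are standard in distribution testing [14]. The difference we find between pairs and triples is a quantitative form of an observation of Simons [15]: the mean of a sum of two variables is determined by their marginals, while that of three is not. Relatedly, three symmetric variables can sum to a nonzero constant [16].

### 1.2 Contributions

First, we give a finite-sample lower confidence bound for the distance of the regression function from additivity. Second, we show that it is rate-optimal: certifying a pairwise interaction takes order $\sqrt R\,K^{9/10}$ samples when the other features take $R$ joint values. Third, we find the sharp dependence on the iLOCO score for two uniform features. Fourth, we find the exponent for every higher order.

## 2 Certifying an Interaction

Let $X=(X_1,\dots,X_d,Z)$ take values in $\mathcal X=[K]^d\times[R]$, with $d,K\ge2$ and $R\ge1$. The variable $Z$ collects the features that are not under study. We call points of $\mathcal X$ *cells* and values of $Z$ *strata*. The response satisfies $Y\in[-1,1]$ throughout.

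For a law $Q$ of $(X,Y)$, write $Q(x)=Q(X=x)$ and $f_Q(x)=\mathbb E_Q[Y\mid X=x]$, with $f_Q(x)=0$ if $Q(x)=0$. For $T\subseteq[d]$, the vector $X^{-T}$ omits the features in $T$.

### 2.1 Review: iLOCO Metric

Let $\Delta_T^*$ be the increase in optimal squared error when the features in $T$ are removed. The population score is
$$\mathrm{iLOCO}^*=\sum_{\emptyset\ne T\subseteq[d]}(-1)^{|T|+1}\Delta_T^*.$$
When $X_1,\dots,X_d,Z$ are independent, [1] shows that
$$\mathrm{iLOCO}^*=\mathbb E[f_{\rm int}(X)^2],\qquad f_{\rm int}(X)=\sum_{T\subseteq[d]}(-1)^{|T|}\,\mathbb E[Y\mid X^{-T}].$$
In that case $\mathbb E[f_{\rm int}\mid X^{-j}]=0$ for each $j$.

For $d=2$, the iLOCO-Split procedure fits four models on a training set and averages a score over a test set. With squared error, the score of a test point is $8g(X)Y$ plus a function of $X$ alone, where
$$g=\tfrac14\big(\hat f-\hat f^{-1}-\hat f^{-2}+\hat f^{-(1,2)}\big).\tag{1}$$
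If predictions are clipped to $[-1,1]$, then $|g|\le1$.

### 2.2 Certification Sample Size

Let $\mathcal A$ be the space of functions $\sum_{j=1}^dh_j(x^{-j})$. These are the functions with no interaction involving all $d$ features. Define
$$\rho(Q)=\min_{h\in\mathcal A}\mathbb E_Q|f_Q(X)-h(X)|,$$
and call $Q$ *null* if $\rho(Q)=0$. Under independence, $f_{\rm int}$ is the residual of the regression function after projection onto $\mathcal A$, and $|f_{\rm int}|\le2^d$. It follows that $2^{-d}\,\mathrm{iLOCO}^*\le\rho\le\sqrt{\mathrm{iLOCO}^*}$.

**Definition 1.** Fix $\alpha\in(0,1/4]$. A possibly randomized test on $N$ i.i.d. observations is *valid* if it rejects with probability at most $\alpha$ under every null law. The *certification sample size* $N^*(P)$ is the least $N$ for which some valid test rejects with probability at least $1-\alpha$ under $P$.

The test may be tailored to $P$. A lower bound on $N^*(P)$ therefore applies however good the fitted models are. Below, $c$, $C$ and the constants in $\asymp$ depend only on $\alpha$, $d$ and the parameters $\kappa,\rho_0$ in the statements.

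### 2.3 A Dependence Correction for iLOCO

For $d=2$ and a function $w$ of $(X,Y)$, define
$$L(Q)=|\mathcal X|\sum_xQ(x)^2\ge1,\qquad B_Q(w)=\sum_{j=1}^2\mathbb E_Q\big|\mathbb E_Q[w\mid X^{-j}]\big|.$$
The first quantity measures how concentrated the design is. The second measures how far $w$ is from being orthogonal to $\mathcal A$.

**Proposition 1.** *Let $d=2$. For every law $Q$ and every $g:\mathcal X\to[-1,1]$,*
$$\rho(Q)\ \ge\ \mathbb E_Q[g(X)Y]-8\,\big(L(Q)\,B_Q(g)\big)^{1/3}.$$

The idea is that an additive function can correlate with a nearly centered $g$ only through two large components that almost cancel. Since $Y$ is bounded, they must almost cancel on every cell that occurs. This forces the design to concentrate. All proofs are in the appendices.

## 3 Distribution-Free Inference for Interactions

### 3.1 Inference via Data Splitting

Take $g$ from (1), or from any other calculation on the training set, and condition on it. Algorithm 1 in Appendix A replaces each quantity on the right side of Proposition 1 by a confidence bound computed from $N\ge2$ test points. Call its output $\hat\rho$. The following assumption is used for power only. It allows dependent features and empty cells.

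**Assumption 1.** $P(x)\le\kappa/|\mathcal X|$ for every cell $x$.

**Theorem 1 (Coverage and Power).** *Let $d=2$ and $|g|\le1$.*

*(a) Under every law $Q$, we have $\hat\rho\le\rho(Q)$ with probability at least $1-\alpha$.*

*(b) Suppose that $P$ satisfies Assumption 1, and put $\delta=\max_j\|\mathbb E_P[g\mid X^{-j}]\|_{L^2(P)}$. If $N\ge A\sqrt R\,K^{9/10}$ with $A\ge1$, then with probability at least $1-\alpha$ under $P$,*
$$\hat\rho\ \ge\ \mathbb E_P[g(X)Y]-C\big(A^{-1/2}+K^{1/5}\delta\big)^{1/3}.$$

With independent features and the population models in (1), we have $\delta=0$ and $\mathbb E_P[gY]=\mathrm{iLOCO}^*/4$. More generally, $g$ need only correlate with the response and be centered to within a small multiple of $K^{-1/5}$.

### 3.2 Sample Size for Pairwise Interactions

The rate in Theorem 1 cannot be improved at any alternative that satisfies Assumption 1 and has a noisy binary response.

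**Assumption 2.** Under $P$, we have $Y\in\{-1,1\}$ and $|f_P|\le1/2$.

**Theorem 2 (Pairwise Interactions).** *Let $d=2$. If $P$ satisfies Assumptions 1 and 2 and $\rho(P)\ge\rho_0>0$, then*
$$N^*(P)\asymp\sqrt R\,K^{9/10}.$$

For example, take $R=1$, even $K$, uniform features and $f_P(x)=\frac12(-1)^{x_1+x_2}$. Given the population models, the iLOCO-Split interval excludes zero with high probability after a number of test points that does not depend on $K$. This is a correct statement about those models. Yet no diagnostic run on $o(K^{9/10})$ test points can turn it into a valid and powerful test of additivity.

The exponent has an informal explanation. To imitate this example, give each level a hidden height in $[H]$. Allow only cells whose two heights differ by $0$ or by the sign of $f_P$, and let the mean response be the height difference. This null law leaves two traces. It produces about $N^2H/K^2$ repeated cells. It also produces a correlation of order $H^{-2}$ among the roughly $N^2/K$ pairs of observations that share a level. Both are invisible while $N^2\ll\min(K^2/H,\,KH^4)$, and the best choice is $H=K^{1/5}$.

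At the sample size of Theorem 2, the residuals of an additive fit carry no information.

**Proposition 2.** *Let $d=2$ and let $X$ be uniform under $P$. With probability at least $1-CN^2/(RK^2)$, the space $\mathcal A$ interpolates every vector of responses at the observed features. Any test that is valid conditionally on the features has power at most $\alpha+CN^2/(RK^2)$.*

For $N\asymp\sqrt R\,K^{9/10}$, the error term is $O(K^{-1/5})$.

### 3.3 Weak Interactions

We next let the score vary with $K$, for interactions that are spread over the table.

**Assumption 3.** $R=1$, $X$ is uniform, and $\|f_{\rm int}\|_\infty\le\kappa\sqrt\tau$, where $\tau=\mathrm{iLOCO}^*>0$.

**Theorem 3 (Dependence on the iLOCO Score).** *Let $d=2$. Under Assumptions 2 and 3,*
$$N^*(P)\asymp\begin{cases}K^{9/10}\,\tau^{-1/5},&\tau\ge K^{-1/2},\\ K,&K^{-1}\le\tau\le K^{-1/2},\\ 1/\tau,&\tau\le K^{-1}.\end{cases}$$

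The middle regime reflects the arrival of cycles. As $N$ grows from a small multiple of $K$ to a large one, the smallest certifiable score falls from order $K^{-1/2}$ to order $K^{-1}$.

### 3.4 Extension to Higher-Order Interactions

**Theorem 4 (Higher-Order Interactions).** *Let $d\ge3$. Suppose that under $P$, $X$ is uniform, $Y\in\{-1,1\}$ and $\mathrm{iLOCO}^*=\tau>0$. Then*
$$c\sqrt{\frac{RK^d}{\log K}}\ \le\ N^*(P)\ \le\ \frac{C\sqrt{RK^d}}{\tau^2}.$$

Repeated cells first appear at order $\sqrt{RK^d}$ samples. Pairs are thus the only interactions that can be certified polynomially earlier. The reason is that one of three hidden heights can cancel the sum of the other two. Heights can then double at each step, and $O(\log K)$ distinct heights suffice for an imitation.

## 4 Discussion

We have determined the number of test samples needed to pass from an interaction in a fitted model to an interaction in the population. Our lower bounds use null laws with empty cells, but assuming full support does not help a lower confidence bound for $\rho$. Both $\rho$ and the law of the sample are continuous in $Q$. So if such a bound is valid for all fully supported laws, rejecting when it is positive is a valid test in the sense of Definition 1.

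The results have limits. They use a known bound on the response, and they count test samples without the cost of learning $g$. The constants in Algorithm 1 are conservative, and we make no claim about its performance at practical sample sizes. The factor $\sqrt{\log K}$ in Theorem 4 remains open.

## References

[1] C. O. Little, L. Zheng and G. I. Allen. iLOCO: Distribution-free inference for feature interactions. arXiv:2502.06661, 2025.

[2] J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. *JASA*, 2018.

[3] G. König, E. Günther and U. von Luxburg. Disentangling interactions and dependencies in feature attribution. *AISTATS*, 2025.

[4] J. W. Tukey. One degree of freedom for non-additivity. *Biometrics*, 1949.

[5] F. Crippa. Complementarities in sparse two-sided interaction models. arXiv:2510.22884, 2025.

[6] X. Huang, T. Lamadon, M. Mogstad, A. M. Shaikh and D. Wilhelm. Do firm effects add up? arXiv:2611.35915, 2026.

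[7] S. M. S. Halkiewicz. Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839, 2026.

[8] R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

[9] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[10] Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.

[11] M. M. Müller, Y. Luo and R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. *COLT*, 2025.

[12] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

[13] X. Chen, R. Ferreira Pinto Jr., N. Harms and R. A. Servedio. Testable testing: Distribution-robust property testing. arXiv:2611.27033, 2026.

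[14] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[15] G. Simons. An unexpected expectation. *Ann. Probab.*, 1977.

[16] R. Chen and L. A. Shepp. On the sum of symmetric random variables. *Amer. Statist.*, 1983.

[17] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Inference Algorithm

Put $\eta=\alpha/20$ and $\omega=4/\sqrt\eta$. Let $V$ and $w$ be functions of an observation, where $V$ has $J$ possible values and $|w|\le1$. Define vectors
$$p(v)=Q(V=v),\qquad m(v)=\mathbb E_Q[w\,\mathbb I(V=v)].$$
Given $m^0\in\mathbb R^J$, let $\xi_i=w_ie_{V_i}-m^0$, where $e_v$ is a coordinate vector. Let $S(V,w,m^0)$ be the square root of the positive part of
$$\frac1{N(N-1)}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle.\tag{2}$$
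Finally, set
$$\hat a(V)=2S(V,1,0)+\omega^2/N,\qquad \hat D(V,w,m^0)=\sqrt J\Big(S(V,w,m^0)+\omega\sqrt{\hat a(V)/N}\Big).$$

**Algorithm 1 (Corrected iLOCO-Split).**

*Input:* a function $g:\mathcal X\to[-1,1]$ and $N$ test observations.

1. Compute the sample mean $\overline{gY}$.
2. Compute $\hat L=|\mathcal X|\,\hat a(X)^2$.
3. Compute $\hat B=\hat D(X^{-1},g,0)+\hat D(X^{-2},g,0)$.

*Output:* $\hat\rho=\overline{gY}-(\eta N)^{-1/2}-8(\hat L\hat B)^{1/3}$.

**Lemma 1.** *With probability at least $1-\eta$,*
$$\|p\|_2\le\hat a(V)\le3\|p\|_2+2\omega^2/N.$$
*With probability at least $1-2\eta$, we have $\|m-m^0\|_1\le\hat D$. If $\max p\le\kappa/J$ and $N\ge\sqrt J$, then on the same event*
$$\hat D\le\sqrt J\,\|m-m^0\|_2+CJ^{1/4}N^{-1/2}.$$

*Proof.* Write $W$ for the statistic (2), and put $\theta=\|m-m^0\|_2^2=\mathbb EW$ and $s=\|p\|_2/N$. The covariance $\Sigma$ of $\xi_1$ satisfies $0\preceq\Sigma\preceq\operatorname{diag}(p)$. Hence $\|\Sigma\|_{\rm op}\le\|\Sigma\|_F\le\|p\|_2$, and
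$$\operatorname{Var}W=\frac4N\langle\mathbb E\xi_1,\Sigma\,\mathbb E\xi_1\rangle+\frac{2\|\Sigma\|_F^2}{N(N-1)}\le4\theta s+4s^2.$$
By Chebyshev's inequality, $|W-\theta|\le\frac\omega2\sqrt{\theta s+s^2}$ with probability at least $1-\eta$. Bound $|S-\sqrt\theta|$ by $|W-\theta|/\sqrt\theta$ if $\theta\ge s$, and by $|W-\theta|^{1/2}$ otherwise. This gives
$$\big|S-\|m-m^0\|_2\big|\le\omega\sqrt{\|p\|_2/N}.\tag{3}$$
The right side is at most $\|p\|_2/2+\omega^2/(2N)$, so taking $w=1$ and $m^0=0$ proves the first claim. That claim, (3) and Cauchy–Schwarz prove the second. Under the additional hypotheses $\hat a(V)\le C/\sqrt J$, which proves the third. ∎

## B Inference Theory for the Corrected Bound

The *faces* of a cell $x$ are $v_j=(j,x^{-j})$ for $j\in[d]$, and $j$ is the *type* of $v_j$. We write $v\in x$ if $v$ is a face of $x$.

In this appendix $d=2$. Call the two types *rows* and *columns*, so that each stratum has $K$ of each. Every $h\in\mathcal A$ has the form $h(x)=u(v_1)-u(v_2)$, and we call $u$ the *height*. For any function $\psi$ on faces, conditioning gives
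$$\big|\mathbb E_Q\big[w\,(\psi(v_1)-\psi(v_2))\big]\big|\le\|\psi\|_\infty B_Q(w).\tag{4}$$

**Proof of Proposition 1.** Let $h$ attain $\rho(Q)$, abbreviate $L=L(Q)$ and $B=B_Q(g)$, and fix an integer $k\ge1$.

Work first in one stratum $z$, and let $q_z$ be the sum of $Q(x)^2$ over it. For $i\in\mathbb Z$, let $\mathcal C_i$ be the set of its cells with $u(v_1)\in[i,i+1)$ and $|h|\le2$. Let $a_i$ count its rows with height in $[i,i+1)$, and let $b_i$ count its columns with height in $[i-2,i+3)$. Then $\sum a_i=K$ and $\sum b_i=5K$. By Cauchy–Schwarz and Hölder,
$$\sum_iQ(\mathcal C_i)^{2/3}\le\sum_i\Big(a_ib_i\sum_{x\in\mathcal C_i}Q(x)^2\Big)^{1/3}\le(5K^2q_z)^{1/3}.$$
The $n$th largest $Q(\mathcal C_i)$ is therefore at most $(5K^2q_z)^{1/2}n^{-3/2}$. Select the indices of the $k$ largest. The unselected sets have total mass at most $(20K^2q_z/k)^{1/2}$. Summed over strata, this is at most $(20L/k)^{1/2}$.

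Let $\psi_z$ be an antiderivative of the indicator of $\bigcup[i-1,i+2)$, with the union over the selected indices. Center it so that $|\psi_z|\le3k/2$. Put
$$h'(x)=\psi_z(u(v_1))-\psi_z(u(v_2)).$$
Since $h'$ lies between $0$ and $h$, we always have $|f_Q-h'|\le\max(1,|f_Q-h|)$. In two cases we have the stronger bound $|f_Q-h'|\le|f_Q-h|$.

- If $|h|>2$, it holds because $|f_Q-h|\ge1$.
- If $x$ lies in a selected set, then either $|h|\le1$ and $h'=h$, or $h'$ lies between $\operatorname{sign}(h)$ and $h$. The bound holds because $|f_Q|\le1$.

Every other cell lies in an unselected set. By (4),
$$\mathbb E_Q[gY]\le\mathbb E_Q[gh']+\mathbb E_Q|f_Q-h'|\le\tfrac32kB+\rho(Q)+(20L/k)^{1/2}.$$
If $B=0$, let $k\to\infty$. If $LB>1$, the proposition is trivial. Otherwise take $k=\lceil(L/B^2)^{1/3}\rceil\le2(L/B^2)^{1/3}$ and use $3+\sqrt{20}<8$. ∎

**Proof of Theorem 1.** By Lemma 1 and Chebyshev's inequality, with probability at least $1-6\eta$,
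$$\hat L\ge L(Q),\qquad\hat B\ge B_Q(g),\qquad|\overline{gY}-\mathbb E_Q[gY]|\le(\eta N)^{-1/2}.$$
Part (a) follows from Proposition 1.

For (b), the variable $X^{-j}$ has $J=RK$ values, each of probability at most $\kappa/J$. The corresponding vector $m$ thus satisfies $J\|m\|_2^2\le\kappa\delta^2$. On the same event, Lemma 1 gives
$$\hat L\le C\Big(1+\frac{RK^2}{N^2}\Big)\le CK^{1/5},\qquad \hat B\le C\Big(\delta+\frac{(RK)^{1/4}}{\sqrt N}\Big)\le C\big(\delta+A^{-1/2}K^{-1/5}\big).$$
Since also $N^{-1/2}\le A^{-1/6}$, the claim follows. ∎

Weak interactions require a version of Proposition 1 without the cube root.

**Lemma 2.** *Let $R=1$ and $|g|\le1$, and let $h\in\mathcal A$ satisfy $|h|\le1$ on the support of $Q$. Put $p(v)=Q(v\in X)$ and*
$$\beta=B_Q(g)+B_Q(h)+\sum_v|p(v)-1/K|.$$
*Then $\mathbb E_Q[gh]\le1100\,L(Q)\,\beta$.*

*Proof.* Write $u_j=u(v_j)$. Let $K\nu_i$ be the number of faces with height in $[i,i+1)$. Let $L_i=K^2\sum Q(x)^2$, summed over cells with both heights in the window $I_i=[i-1,i+2)$. Call $i$ *dense* if $L_i>1/36$, and *sparse* otherwise. Since $\sum L_i\le3L(Q)$, the number $n$ of dense indices is at most $108L(Q)$.

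If $i$ is sparse and $\phi$ vanishes outside $I_i$, Cauchy–Schwarz gives
$$2\,\mathbb E_Q[\phi(u_1)\phi(u_2)]\le\frac1{6K}\sum_v\phi(u(v))^2.\tag{5}$$

First let $\phi$ equal $1$ on $[i,i+1]$ and fall linearly to $0$ at the ends of $I_i$. Let $\chi$ be the antiderivative of $|\phi'|$ with $|\chi|\le1$. Then $(\phi(s)-\phi(t))^2\le(s-t)(\chi(s)-\chi(t))$. By (4), $\mathbb E_Q(\phi(u_1)-\phi(u_2))^2\le B_Q(h)$. Expanding the square shows that the left side of (5) is at least $K^{-1}\sum_v\phi(u(v))^2-\beta$. Hence $\nu_i\le2\beta$ for every sparse $i$.

Next let $\phi$ be the indicator of $I_i$. A supported cell with one height in $[i,i+1)$ has both heights in $I_i$. So for sparse $i$,
$$\sum_{v:\,u(v)\in[i,i+1)}p(v)\le\tfrac16(\nu_{i-1}+\nu_i+\nu_{i+1}).$$
Let $\nu$ be the sum of $\nu_i$ over sparse indices. Sum the last display over the sparse indices with no dense neighbor. At most $2n$ sparse indices remain, so $\nu\le\beta+\nu/2+4n\beta$. Thus $\nu\le(2+8n)\beta$.

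Define $h'$ as in Proposition 1, selecting the dense indices. On the support, $|h-h'|\le1$, and $h=h'$ whenever $\lfloor u_1\rfloor$ is dense. By (4),
$$\mathbb E_Q[gh]\le\tfrac32n\beta+\nu+\beta\le(3+9.5n)\beta\le1100\,L(Q)\,\beta.\qquad∎$$

## C Lower Bounds

In this appendix $d\in\{2,3\}$, and under $P$ the features are uniform and $Y\in\{-1,1\}$. Let $O_1,\dots,O_{N+1}$ be independent observations from $P$.

### C.1 Null Laws from Hidden Labels

For each $o=(x,y)$ with $P(o)>0$, we will choose a finitely supported law $\Gamma_o$ of $d$ labels, one for each face of $x$. Let $\Gamma_o^v$ be its marginal at the face $v$, and put
$$\pi_v=\mathbb E_P[\Gamma_O^v\mid v\in X],\qquad\pi=\bigotimes_v\pi_v,\qquad s_o^v=\frac{\Gamma_o^v}{\pi_v}-1.$$
For a labeling $\lambda$ in the support of $\pi$, define
$$r_o(\lambda)=\frac{\Gamma_o(\lambda_{v_1},\dots,\lambda_{v_d})}{\prod_j\pi_{v_j}(\lambda_{v_j})},\qquad\zeta(\lambda)=\mathbb E_P\,r_O(\lambda),\qquad Q_\lambda(o)=\frac{P(o)\,r_o(\lambda)}{\zeta(\lambda)}.$$
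If $\zeta(\lambda)=0$, let $Q_\lambda$ be any null law. For a set $T$ of observations, put $\Lambda_T=\mathbb E_\pi\prod_{i\in T}r_{O_i}$. This quantity factors over groups of observations that share no face.

**Lemma 3.** *Suppose that every $Q_\lambda$ is null. Let $\mathcal G$ be an event of positive probability, determined by $O_1,\dots,O_N$, on which $\Lambda_{[N]}>0$. Then every valid test has power at most $\alpha+P(\mathcal G^c)+\sqrt{\mathcal D/2}$, where*
$$\mathcal D=\mathbb E\Big[N\Big(\frac{\Lambda_{[N+1]}}{\Lambda_{[N]}}-1\Big)-\log\Lambda_{[N]}\,\Big|\,\mathcal G\Big]-\log P(\mathcal G).$$

*Proof.* Compare two joint laws of the sample and the labeling. Under the first, the sample follows $P^N(\cdot\mid\mathcal G)$, and $\lambda$ then has density $\prod_{i\le N}r_{O_i}/\Lambda_{[N]}$ with respect to $\pi$. Under the second, $\lambda\sim\pi$ and the sample follows $Q_\lambda^N$.

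The likelihood ratio is $\zeta^N/(\Lambda_{[N]}P(\mathcal G))$. Under the first law, the conditional mean of $\zeta$ given the sample is the average of $\Lambda_{[N+1]}/\Lambda_{[N]}$ over $O_{N+1}$. Since $\log\zeta\le\zeta-1$, the Kullback–Leibler divergence is at most $\mathcal D$. A valid test rejects with probability at most $\alpha$ under the second law. Pinsker's inequality finishes the proof. ∎

### C.2 The Sample Graph

Connectivity and cycles refer to the bipartite graph that joins each observation to its faces. The size of a component is its number of observations. Let $F=RK^{d-1}$.

**Lemma 4.** *For each $A\ge1$ there are $c_A,C_A>0$ such that the following hold if $N\le c_AF$, for each $i\in[N+1]$.*

*(a) Observation $i$ lies on a cycle with probability at most $CN/(RK^d)$.*

*(b) $\mathbb E\sum_TA^{|T|}\le C_AN/F$, where the sum is over connected sets $T\ni i$ with $|T|\ge2$.*

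*Proof.* (a) For a cycle through $k\ge2$ observations, there are at most $N^{k-1}d^k$ choices of the other observations and the face types. Reveal the observations in order, starting from $i$. Each of the next $k-2$ matches a prescribed face with probability $1/F$. The last has two prescribed faces of different types, which determine its cell. Now sum $N^{k-1}d^kF^{-(k-2)}/(RK^d)$ over $k\ge2$.

(b) There are at most $N^{k-1}/(k-1)!$ sets of size $k$ containing $i$, each with $k^{k-2}$ spanning trees. All adjacent pairs in a given tree share a face with probability at most $(d/F)^{k-1}$. The expectation is therefore at most $\sum_{k\ge2}(eA)^k(dN/F)^{k-1}$. ∎

### C.3 Pairs

**Proposition 3.** *Let $d=2$ and $|f_P|\le1/2$. Suppose that $f_P=f_0+\sigma\gamma$, where $f_0\in\mathcal A$, $\sigma>0$, $\|f_0\|_\infty+\sigma\le1$ and $\|\gamma\|_\infty\le\varepsilon\le1/2$. If*
$$N\le c\sqrt R\,\min\{K,\ K^{9/10}\varepsilon^{-2/5}\},$$
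*then every valid test has power at most $\alpha+1/8$.*

*Proof.* **Construction.** Let $H=4+\lceil(K\varepsilon^4)^{1/5}\rceil$ and $\beta=\varepsilon/H$. For $a\in[H]$, put $n(a)=\min(a,H+1-a)$. Let $\mu$ be the probability law proportional to $n(a)^2$. Let $\mu^\circ$ be its unnormalized restriction to $\{2,\dots,H-1\}$, which has mass $|\mu^\circ|\ge4/5$.

For a cell $x$, put $e=\operatorname{sign}\gamma(x)$ and $q=|\gamma(x)|/|\mu^\circ|\le5\varepsilon/4$. Draw $b\sim\mu$. If $1<b<H$, set $a=b+e$ with probability $q$. In all other cases set $a=b$. Under the resulting law $\Gamma_x$, the mean of $a-b$ is $\gamma(x)$. Hence
$$\Gamma_{(x,y)}(a,b)=\Gamma_x(a,b)\,\frac{1+y\,(f_0(x)+\sigma(a-b))}{1+y\,f_P(x)}\tag{6}$$
is a probability law. On its support, $Q_\lambda$ has regression function $f_0+\sigma(\lambda_{v_1}-\lambda_{v_2})$, so it is null.

**Marginals.** The fraction in (6) lies in $[0,4]$. Each marginal of $\Gamma_o$ therefore has the form
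$$t_0(\mu-q\mu^\circ)+t_1q\,\mu^\circ(\cdot-e'),\qquad t_0,t_1\in[0,4],\quad e'\in\{0,\pm1\}.$$
We have $|\mu^\circ(a-e')-\mu(a)|\le3\mu(a)/n(a)$. Indeed, $n^2$ changes by at most $3n(a)$ in one step from $a$, and $n(a)\le2$ whenever $a-e'\notin\{2,\dots,H-1\}$.

The density of the marginal with respect to $\mu$ is thus a constant in $[0,4]$ plus a term bounded by $C\varepsilon/n(a)$. Since $\sum_a\mu(a)/n(a)^2\le C/H^2$, this density has variance at most $C\beta^2$. By convexity, the same holds for $\pi_v$. Averaging (6) over $y$ recovers $\Gamma_x$, so $\pi_v\ge\frac38\mu$. Together these facts give
$$|s_o^v|\le C,\qquad\|s_o^v\|_{L^2(\pi_v)}\le C\beta.\tag{7}$$

**Trees.** Regard each observation as an edge between its two faces. Let $T$ be a tree with $k$ edges. If $k\le1$, then $\Lambda_T=1$. We claim that in general
$$|\Lambda_T-1|\le b_k:=C_1^k\beta^2\tag{8}$$
for an absolute constant $C_1\ge1$.

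Write $r_o=r_o^0+s_o^{v_1}+s_o^{v_2}$. Integrating $r_o^0$ over either label gives $1$, and integrating $|r_o^0|$ gives at most $C$. Expand $\Lambda_T$ into $3^k$ terms and integrate out leaves. The term with no factor $s$ equals $1$. A term with one factor $s$ equals $0$, as we see by integrating toward the face that carries it. In any other term, bound all but two factors $s$ by $C$, and bound the remaining two using $|ss'|\le(s^2+s'^2)/2$. Integrating toward the face that carries the square and using (7) proves (8).

The mean of $\Lambda_T-1$ is smaller still. Let the *pattern* record which strata and faces coincide among the $N+1$ observations. Given the pattern, symmetry shows that $T$ lies in a uniform stratum, with its rows and columns sampled uniformly without replacement.

Suppose instead that they were sampled with replacement, each vertex of $T$ keeping its own independent label. The bound (8) would still hold, and the mean of $\Lambda_T$ would be exactly $1$. To see this, integrate out the label of a leaf attached to $v$, which leaves the factor $\Gamma_o^v/\pi_v$. By the definition of $\pi_v$, this factor averages to $1$ over the position of the leaf and the response on its edge. Then remove the leaf and repeat.

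The two sampling schemes differ by at most $k^2/K$ in total variation. Hence
$$\big|\mathbb E[\Lambda_T-1\mid\text{pattern}]\big|\le2k^2b_k/K.\tag{9}$$

**The divergence.** Let $\mathcal G$ be the event that the first $N$ observations form a forest in which every component of size $k\ge2$ has $b_k\le1/2$. This event is determined by the pattern. Put $\theta=\beta^4+\beta^2/K$. Lemma 4 applies because $N\le cRK$. Using $\mathbb I(b_k>1/2)\le4b_k^2$, it gives
$$P(\mathcal G^c)\le\frac{CN^2}{RK^2}+\frac{CN^2\theta}{RK}.$$
For small $c$ this is below $1/2$. Conditioning on $\mathcal G$ then at most doubles the expectation of a nonnegative bound. There are three further contributions to $\mathcal D$.

*(i) The logarithm.* We have $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$. By (8) and (9), a component of size $k\ge2$ contributes at most $C^k\theta$ to the mean of $-\log\Lambda_{[N]}$ given the pattern. By Lemma 4(b), the total is at most $CN^2\theta/(RK)$.

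*(ii) Observation $N+1$ closes no cycle.* It then joins two trees, possibly without edges, into a tree of size $k$. The ratio $\Lambda_{[N+1]}/\Lambda_{[N]}$ equals $1$ if $k=1$. Otherwise it equals
$$\frac{1+t}{(1+t')(1+t'')}=1+t-t'-t''+O(b_k^2),$$
where $t,t',t''$ are the values of $\Lambda-1$ on the three trees and $|t'|,|t''|\le1/2$. By (9), its mean given the pattern is at most $1+C^k\theta$. By Lemma 4(b), the contribution to $\mathcal D$ is again at most $CN^2\theta/(RK)$.

*(iii) Observation $N+1$ closes a cycle.* It does so in a given component $T$ of size $k$ with probability at most $k^2/(RK^2)$. By (7), $r_o\le C/\pi_{v_1}(\lambda_{v_1})$. Integrate $T$ toward the face $v_1$ and sum over its $H$ labels. Since $\Lambda_T\ge1/2$, the ratio is at most $C^kH$. Summing over components by Lemma 4(b), the contribution to $\mathcal D$ is at most $CN^2H/(RK^2)$.

Altogether,
$$\mathcal D+P(\mathcal G^c)\le\frac{CN^2}{RK^2}\Big(H+\frac{K\varepsilon^4}{H^4}\Big)\le\frac{CN^2}{RK^2}\max\{1,(K\varepsilon^4)^{1/5}\}\le Cc^2.$$
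Lemma 3 completes the proof. ∎

### C.4 Triples

**Proposition 4.** *Let $d=3$. If $N\le c\sqrt{RK^3/\log K}$, then every valid test has power at most $\alpha+1/8$.*

*Proof.* **Construction.** Choose an integer $\ell\asymp\log K$ with $10\ell2^{-\ell}\le1/K$. For $i\in[\ell]$, let $t_i=2^i-1$. Take $p_i$ proportional to $\ell^{-1}+2^{-i/3}$ with $\sum p_i=1/2$, so that $p_i\ge(\ell^{-1}+2^{-i/3})/10$. Give

- weight $p_i$ to the triple $(t_i,-t_i,1)$, for $1\le i\le\ell$;
- weight $2^{-i}$ to the triple $(t_i,-t_{i-1},-t_{i-1})$, for $2\le i\le\ell$.

Every triple sums to $1$, and the total weight is $1-2^{-\ell}$. Draw a triple in proportion to its weight, permute it uniformly, and multiply it by $y$. This defines $\Gamma_{(x,y)}$. Under $Q_\lambda$ we have $Y=\lambda_{v_1}+\lambda_{v_2}+\lambda_{v_3}$, so $Q_\lambda$ is null.

**Marginals.** Counted with multiplicity, the label $t_i$ has total weight $p_i+2^{-i}$. So does $-t_i$, except that $-t_\ell$ has weight $p_\ell$. Therefore
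$$\pi_v(\pm t_i)\ge p_i/3,\qquad|s_o^v|\le2^{-\ell}/p_\ell\le1/K.$$
On triples of the first kind, $r_o\le Cp_i/(p_i^2p_1)\le C\ell$. On those of the second kind, $r_o\le C2^{-i}/(p_ip_{i-1}^2)\le C$.

**The divergence.** Let $\mathcal G$ be the event that the first $N$ observations contain no cycle. Lemma 4(a) gives $P(\mathcal G^c)\le CN^2/(RK^3)$.

An acyclic set contains an observation that shares at most one face with the others. Removing such observations one at a time shows that a connected acyclic set of size $k$ satisfies
$$(1-1/K)^{k-1}\le\Lambda_T\le(1+1/K)^{k-1}.$$
Thus $-\log\Lambda_T\le2(k-1)/K$.

If observation $N+1$ closes no cycle and its component has size $k$, then $\Lambda_{[N+1]}/\Lambda_{[N]}\le1+5^k\,\mathbb I(k\ge2)/K$. If it closes a cycle, the ratio is at most $\max r_o\le C\ell$. Both parts of Lemma 4 now give $\mathcal D\le C\ell N^2/(RK^3)$, and Lemma 3 applies. ∎

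## D Proofs of the Sample Size Results

**Proof of Theorem 2.** Linear programming duality gives
$$\rho(P)=\max\big\{\mathbb E_P[gY]:\ |g|\le1,\ \mathbb E_P[g\mid X^{-j}]=0\text{ for }j=1,2\big\}.$$
Run Algorithm 1 with a maximizer, and reject when $\hat\rho>0$. Theorem 1 with $\delta=0$ and large $A$ proves the upper bound.

For the lower bound, take a valid test on $N$ observations with power at least $1-\alpha$ at $P$. Let $P'$ have uniform features, a binary response and regression function $f_P$. We build a test on $\lceil8\kappa N\rceil$ observations. Keep each observation independently with probability $|\mathcal X|P(x)/\kappa$, and apply the given test to the first $N$ kept. If fewer are kept, do not reject.

Thinning by a function of $x$ preserves null laws, so the new test is valid. Under $P'$, the kept observations follow $P$. By Markov's inequality for the waiting time, at least $N$ are kept with probability at least $7/8$. The power is therefore at least $21/32>\alpha+1/8$. Now apply Proposition 3 to $P'$ with $f_0=0$, $\sigma=1$ and $\varepsilon=1/2$. ∎

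**Proof of Proposition 2.** The claim is trivial if $N>cRK$. Otherwise Lemma 4(a) shows that the sample is a forest with the stated probability. On a forest, one can solve for heights with any prescribed differences by working outward from a root in each tree. In particular, $f_P$ agrees on the observed cells with a member of $\mathcal A$. So $P$ conditioned on those cells is null, and it gives the same law of the responses given the features. ∎

**Proof of Theorem 3.** Write $f_0=f_P-f_{\rm int}\in\mathcal A$, so that $|f_0|\le3/2$.

**Lower bound.** If $\kappa\sqrt\tau>1/8$, the claim follows from Theorem 2. Otherwise $|f_0|\le5/8$. Proposition 3 with $\sigma=1/4$, $\gamma=4f_{\rm int}$ and $\varepsilon=4\kappa\sqrt\tau$ gives $N^*(P)\ge c\min(K,K^{9/10}\tau^{-1/5})$. Moreover, the divergence of $P$ from the null law with uniform features, binary response and mean $f_0$ is at most $C\tau$. Pinsker's inequality gives $N^*(P)\ge c/\tau$.

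**Upper bound for $\tau\ge K^{-1/2}$.** Put $g=f_{\rm int}/(\kappa\sqrt\tau)$ and $w=(Y-f_0(X))/3$. Under a null law, $\mathbb E_Q[w\mid X]$ agrees on the support with a function $h$ as in Lemma 2, and $B_Q(h)=B_Q(w)$. Define
$$\hat\beta=\sum_{j=1}^2\Big(\hat D(X^{-j},g,0)+\hat D(X^{-j},w,0)+\hat D(X^{-j},1,K^{-1}\mathbf 1)\Big).$$
Reject when $\overline{gw}>(\eta N)^{-1/2}+1100\,\hat L\hat\beta$. By Lemmas 1 and 2, the level is at most $14\eta\le\alpha$.

Under $P$, we have $\mathbb E[gw]=\sqrt\tau/(3\kappa)$, and $m=m^0$ in all six terms of $\hat\beta$. Let $N\ge AK^{9/10}\tau^{-1/5}$ with $A\ge1$. With probability at least $1-14\eta$, the sample mean is within $(\eta N)^{-1/2}$ of its expectation and
$$N^{-1/2}+\hat L\hat\beta\le C\Big(\frac{K^{1/4}}{N^{1/2}}+\frac{K^{9/4}}{N^{5/2}}\Big)\le CA^{-1/2}\big(K^{-1/5}\tau^{1/10}+\sqrt\tau\big)\le CA^{-1/2}\sqrt\tau.$$
The last step uses $\tau\ge K^{-1/2}$. For large $A$, the test rejects on this event.

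**Upper bound for $\tau\le K^{-1/2}$.** We show that $C(K+1/\tau)$ samples suffice. Let $\tilde g\in\mathbb R^N$ be the least squares residual of the observed values of $f_{\rm int}$ on $\mathcal A$. Reject when $\langle\tilde g,\mathbf Y\rangle>\|\tilde g\|_2/\sqrt\alpha$, where $\mathbf Y$ is the vector of responses.

Given the features, the statistic has variance at most $\|\tilde g\|_2^2$. Its mean is $0$ under a null law and $\|\tilde g\|_2^2$ under $P$. By Chebyshev's inequality, the test is valid, and it suffices to show that $\|\tilde g\|_2^2\ge cN\tau$ with probability at least $1-\alpha/2$ when $N\ge CK$.

Draw two rows and two columns independently and uniformly. The alternating sum of $f_{\rm int}$ over the four resulting cells has second moment $4\tau$ and is bounded by $4\kappa\sqrt\tau$. It therefore exceeds $\sqrt\tau$ in absolute value with probability at least $3/(16\kappa^2)$. The alternating sum of any $h\in\mathcal A$ is zero, so
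$$P\big(|f_{\rm int}-h|>\sqrt\tau/4\big)\ge3/(64\kappa^2)\qquad\text{for all }h\in\mathcal A.\tag{10}$$

We use two standard facts. The positivity sets of a $k$-dimensional space of functions have VC dimension at most $k$ [17]. Over a class of VC dimension $k$, the expected largest deviation of empirical frequencies from probabilities is at most $C\sqrt{k/N}$ [18, Theorem 8.3.23].

Each event in (10) is a disjoint union of two positivity sets from the span of $\mathcal A$ and $f_{\rm int}$, which has dimension $2K$. So if $N\ge CK$, then with probability at least $1-\alpha/2$ all these events have empirical frequency at least $1/(64\kappa^2)$. This gives $\|\tilde g\|_2^2\ge N\tau/(1024\kappa^2)$. ∎

**Proof of Theorem 4.** For the lower bound, absorb $X_4,\dots,X_d$ into $Z$. A law that is null for the first three features is null for all $d$. Proposition 4 then applies with $RK^{d-3}$ strata.

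For the upper bound, let $U$ be uniform on $\mathcal X$ and put $g=2^{-d}f_{\rm int}$. Let $Q$ be null, and put $\delta=\sum_x|Q(x)-U(x)|$. Draw $X,X'\sim U$ independently. Let $X^{[T]}$ take its coordinates in $T\subseteq[d]$ from $X'$ and the rest from $X$. Since $\mathbb E_U[g\mid X^{-j}]=0$ for each $j$,
$$\mathbb E_U[gf_Q]=\mathbb E\Big[g(X)\sum_{T\subseteq[d]}(-1)^{|T|}f_Q(X^{[T]})\Big].$$
The alternating sum is bounded by $2^d$, and it vanishes when all $2^d$ cells lie in the support of $Q$. Each cell lies outside the support with probability at most $\delta$. Hence
$$\mathbb E_Q[gY]\le\mathbb E_U[gf_Q]+\delta\le(4^d+1)\delta.$$

Reject when $\overline{gY}>(\eta N)^{-1/2}+(4^d+1)\hat D(X,1,U)$. By Lemma 1, this test is valid. Under $P$ we have $\mathbb E[gY]=2^{-d}\tau$. Once $N\ge\sqrt{|\mathcal X|}$, we also have $\hat D\le C|\mathcal X|^{1/4}N^{-1/2}$ with probability at least $1-2\eta$. So $N\ge C\sqrt{|\mathcal X|}/\tau^2$ gives power at least $1-\alpha$. ∎
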